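# A determinant bound for the number of local regions in polygon scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $r$ polygons are rotated on one circle, or simultaneously on several circles linked by travel times. Into how many local regions do the coincidences of their vertices cut the set of schedules? For one circle and nondegenerate data, Hurink answered this question by a product formula.

We give an upper bound, a determinant of order $r-1$, which holds for arbitrary polygons and travel times on every connected system of routes. It exceeds the true number by a factor of at most $(2e)^r$. On one circle it is never larger than Hurink's product, and it is smaller as soon as two polygons have a repeated difference. It is exact, and factors explicitly, for nested routes with harmonic periods and otherwise generic data. For arbitrary connected routes we derive a second bound, which is exact for nondegenerate data. A sharp lower bound is given for one circle under a unique representation condition.

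*Keywords:* Cyclic scheduling; Toric arrangement; Matrix-tree theorem

## 1. Introduction

Several train routes serve a station, and each repeats a fixed pattern of arrivals. If one period is drawn as a circle, every route becomes an inscribed polygon, and a timetable is a choice of one rotation for each polygon. Cerny [3] proposed this model for maximizing the safety interval between trains.

Guldan [9] solved the problem for regular polygons by cutting the set of schedules into local regions and optimizing over each of them. Brucker et al. [2] extended the method to irregular polygons and to a family of objectives which are convex on every region. The cost of the method is governed by the number $N$ of regions.

Hurink [10, Theorems 3.4 and 3.5] proved that polygons with $m_1,\dots,m_r$ vertices on one circle satisfy

$$N\le\Big(\prod_{i=1}^r m_i\Big)\prod_{k=1}^{r-2}(M-k),\qquad M=m_1+\dots+m_r, \tag{1.1}$$

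with equality for nondegenerate data. He also introduced the path constrained problem, in which the routes pass through several stations. For this problem he described the regions by trees, but did not obtain a formula for their number.

Periodic data are often degenerate, and then (1.1) can be far from the truth. For example, $r$ regular $m$-gons give $m^{r-1}(r-1)!$ regions, and (1.1) is too large by a factor of at least $m^{r-1}$.

The local regions are the regions of a toric arrangement. Ehrenborg et al. [5] and Moci [15] express the number of such regions by sums over the intersections or the subsets of the hypersurfaces. The usual efficiently computable estimate is the number $\tau$ of spanning trees of an associated multigraph. For the connection between regions and trees, see Postnikov and Stanley [17] in the affine case and Bortoletto et al. [1] for periodic timetables. For nondegenerate polygons on one circle, $\tau$ is the bound of [2], which is weaker than (1.1) when $r\ge3$.

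In this paper we give a bound which improves on both $\tau$ and (1.1). It is the determinant $\Delta$ of a Laplacian whose weights are the sizes of the difference sets of the polygons, reduced on one side of the diagonal. We show that $N=\Delta$ for a class of nested problems and evaluate $\Delta$ there as a product. Hurink's formula is the case of one circle and nondegenerate polygons. For arbitrary polygons $P_1,\dots,P_r$ on one circle we deduce

$$N\le\frac{m_1\cdots m_r}{M}\prod_{k=0}^{r-2}(\lambda-k),\qquad \lambda=\frac1{r-1}\sum_{i\ne j}\frac{|P_j-P_i|}{m_i}, \tag{1.2}$$

where the sum runs over ordered pairs. Here $r\le\lambda\le M$, and the worst case $\lambda=M$ is (1.1).

Section 2 fixes the notation. Section 3 contains the upper bounds and exact formulas, including a formula for the nondegenerate path constrained problem. Lower bounds follow in Section 4, and open questions in Section 5.

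## 2. Formulation of the problem

There are $s$ circles of length $A$ and $r\ge2$ polygons. Polygon $i$ is a set $P_i\subset\mathbb R/A$ of $m_i\ge1$ vertices. It follows a path $p_i$ through a nonempty set $S_i$ of circles, and reaches circle $k\in S_i$ after the travel time $o_{ik}$. These numbers are arbitrary, so travel times may or may not depend on the route. We assume that the graph joining $i$ and $j$ when $S_i\cap S_j\neq\emptyset$ is connected, since otherwise the problem splits.

A *schedule* is a vector $t\in(\mathbb R/A)^r$, normalized by $t_r=0$. The pairs $(k,v)\in S_i\times P_i$ are the *events* of polygon $i$. They occupy the points

$$X_i(t)=\{(k,\;t_i+o_{ik}+v)\mid k\in S_i,\ v\in P_i\},$$

and we identify an event with its point when $t$ is given. A point of $X_i(t)\cap X_j(t)$ is a *contact* of $i$ and $j$. A contact exists exactly if $t_i-t_j$ lies in

$$D_{ij}=\bigcup_{k\in S_i\cap S_j}(P_j-P_i+o_{jk}-o_{ik}).$$

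We put $d_{ij}=|D_{ij}|=d_{ji}$. The simple graph $G(t)$ joins the polygons which have a contact.

A schedule without contacts is *free*. A *local region* is the closure of a connected component of the set of free schedules, and $N$ is the number of local regions. These are the polyhedra on which the local problems of [10] are posed. On one circle they correspond to the cyclic sequences of the vertices: after cutting the circle at a vertex of $P_r$, each sequence is described by linear inequalities.

A *closed chain* consists of a schedule, distinct polygons $i_1,\dots,i_n$ with $n\ge2$, and contacts $x_q$ of $i_q$ and $i_{q+1}$, with indices modulo $n$.

**Property ND** (*Nondegenerate*). In every closed chain all contacts are equal.

Hurink's property ND implies this one. Indeed, given a chain with unequal contacts, omit the polygons with $x_{q-1}=x_q$, delete one link, and extend the remaining path to a free intree in his sense. The deleted contact then violates his condition.

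For weights $w_{ij}\ge0$ we define the Laplacian $L_w$ by

$$(L_wf)_i=\sum_{j\ne i}w_{ij}(f_i-f_j).$$

Its eigenvalues have nonnegative real parts, by Gershgorin's theorem. The weight of a set of arcs is the product of their weights. We use the matrix-tree theorem in the following form [4]: the principal minor of $L_w$ obtained by deleting the rows and columns in $R$ is the total weight of the spanning inforests with root set $R$. Consequently, the $q$th elementary symmetric function $e_q$ of the eigenvalues is the total weight of the inforests with $q$ arcs. The minor for $w=d$ and $R=\{r\}$ is denoted by $\tau$.

## 3. The number of local regions

### 3.1. A bound for arbitrary data

A *labeled intree* $T$ is an intree on $\{1,\dots,r\}$ with root $r$, in which each arc $(i,\pi(i))$ carries a label $\delta_i\in D_{i\pi(i)}$. It determines a schedule $t(T)$ by $t_i-t_{\pi(i)}=\delta_i$. Thus labeled intrees correspond to pairs consisting of a schedule $t$ and a spanning tree of $G(t)$. There are $\tau$ of them.

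An *inversion* of $T$ is a pair $j<i$ such that $j$ lies on the path from $i$ to $r$, and $i$ has a contact with $\pi(j)$ in $t(T)$.

For a connected graph $G$ on $r$ nodes let

$$\alpha(G)=\sum_F(-1)^{|F|-r+1},$$

where $F$ runs over the edge sets of the connected spanning subgraphs. This is the value of the Tutte polynomial at $(1,0)$. By Greene and Zaslavsky [8], it is the number of acyclic orientations of $G$ whose only sink is a prescribed node.

The next lemma combines two known devices: assigning an extreme vertex to each region [5, 10, 16], and the depth-first search partition of Gessel and Sagan [6].

**Lemma 3.1.** *We have $N=\sum_t\alpha(G(t))$, where the sum is over the schedules with $G(t)$ connected. Moreover, $\alpha(G(t))$ is the number of labeled intrees $T$ without inversions for which $t(T)=t$.*

**Proof.** Lift the schedules to $\mathbb R^{r-1}$. A lifted region is a polyhedron defined by upper and lower bounds on the differences $t_i-t_j$ with $d_{ij}>0$. It is bounded, by the connectivity assumption, and closed under componentwise maxima. Hence it has a greatest element.

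The lifted regions containing a point $x$ correspond to the acyclic orientations of $G(x)$. Near $x$, such a region consists of the points $x+y$ with $y_r=0$ and $y_i\le y_j$ for all arcs $(i,j)$. If every node has a directed path to $r$, then $y\le0$, and by convexity $x$ is the greatest element. Otherwise the indicator vector of the nodes without such a path is a feasible direction, and $x$ is not the greatest element. Thus $x$ is the greatest element of $\alpha(G(x))$ regions if $G(x)$ is connected, and of none otherwise. Reduction modulo $A$ gives the first assertion.

Now fix $t$. On a connected spanning subgraph $F$ of $G(t)$, run a depth-first search from $r$ which always chooses the smallest unvisited neighbor. The search returns a given tree $T$ exactly if $T\subseteq F$ and every other edge of $F$ joins a node $i$ to an ancestor whose child in the direction of $i$ is smaller than $i$. The possible additional edges are therefore the edges $\{i,\pi(j)\}$, one for each inversion of $T$, and any subset of them may occur. The signs of these subgraphs add up to $1$ if $T$ has no inversion, and to $0$ otherwise. □

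Inversions depend on the whole schedule, which makes them hard to count. We will exclude only those which are forced by two consecutive arcs.

Write $j\prec i$ if $j<i$ and $S_j\subseteq S_i$. On one circle this is the usual order. Define

$$w_{ij}=\begin{cases}d_{ij}-m_i&\text{if } j\prec i,\\ d_{ij}&\text{otherwise,}\end{cases} \tag{3.1}$$

and let $\Delta$ be the determinant of $L_w$ without row and column $r$.

**Theorem 3.1.** *For every problem as in Section 2 and every numbering of the polygons,*

$$N\le\Delta\le\tau .$$

**Proof.** For every ordered pair $(i,j)$ and every $\delta\in D_{ij}$, fix one event of $i$ which is a contact with $j$ when $t_i-t_j=\delta$. In a labeled intree $T$ this selects a contact $z_i$ for each arc $(i,\pi(i))$, which we call its *witness*. We call $T$ *admissible* if

$$z_j\notin X_i(t(T))\quad\text{for every arc }(i,j)\text{ with }j\prec i .$$

If this fails for an arc $(i,j)$, then $z_j$ is a contact of $i$ and $\pi(j)$, and $T$ has an inversion. By Lemma 3.1 there are at least $N$ admissible intrees.

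To count them, fix the arcs and choose the labels from the root outwards. When an arc $(i,j)$ with $j\prec i$ is reached, $t_j$ and $z_j$ are already determined. The point $z_j$ lies on a circle of $S_j\subseteq S_i$. So exactly $m_i$ values of $t_i-t_j$ put an event of $i$ at $z_j$, and all these values belong to $D_{ij}$. Hence $d_{ij}-m_i\ge0$ labels remain, whatever the earlier choices were. Every other arc has $d_{ij}$ possible labels.

The number of admissible intrees is therefore $\sum_\pi\prod_{i<r}w_{i\pi(i)}=\Delta$. It is at most the number $\tau$ of all labeled intrees. □

### 3.2. Nested problems

We now describe problems for which all admissible intrees are free of inversions.

**Property NE** (*Nested*). The events of each polygon $i$ are partitioned into $\mu_i$ classes, and the following conditions hold.

(i) If $j<i$ and $S_i\cap S_j\ne\emptyset$, then $S_j\subseteq S_i$.

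(ii) If $j\prec i$ and, in some schedule, one event in a class of $j$ is a contact with $i$, then so are all events in this class.

(iii) In every closed chain and for every $q$, the contacts $x_{q-1}$ and $x_q$ lie in the same class of $i_q$.

**Theorem 3.2.** *For a problem with property NE put*

$$U_j=\sum_{i\succ j}m_i,\qquad E_j=\sum_{l\prec j}(\mu_l-1).$$

*Then*

$$N=\Delta=\prod_{j=1}^{r-1}U_j\Big(\mu_j+\frac{m_jE_j}{m_j+U_j}\Big). \tag{3.2}$$

**Proof.** Suppose that $T$ has an inversion $j<i$. The path from $i$ to $\pi(j)$, its witnesses, and a contact of $i$ and $\pi(j)$ form a closed chain. Since $j<i$, the part from $i$ to $j$ contains an arc $(a,b)$ with $b<a$. By (i) we have $b\prec a$. The arc $(b,\pi(b))$ also belongs to the chain, so $z_a$ and $z_b$ lie in the same class of $b$ by (iii). By (ii), $z_b$ is a contact with $a$, and $T$ is not admissible. This proves $N=\Delta$.

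Next let $j\prec i$. By (ii), a given class of $j$ meets $X_i(t)$ for exactly $m_i$ values of $t_i-t_j$. By (iii) with $n=2$, different classes give different values. Hence $d_{ij}=m_i\mu_j$. For incomparable $i$ and $j$ we have $d_{ij}=0$ by (i). It follows that

$$(L_wf)_j=\mu_j\sum_{i\succ j}m_i(f_j-f_i)+m_j\sum_{l\prec j}(\mu_l-1)(f_j-f_l). \tag{3.3}$$

By (i), the successors of any node in the order $\prec$ are pairwise comparable. Connectivity then implies that $r$ is the only maximal element, so $U_j>0$ for $j<r$. For vectors $f$ with $f_r=0$ and for $j<r$ define

$$g_j=f_j-\frac1{U_j}\sum_{i\succ j}m_if_i,\qquad \bar f_j=\frac1{m_j+U_j}\sum_{i\succeq j}m_if_i .$$

The map $f\mapsto g$ is triangular with determinant $1$, and

$$f_j-\bar f_j=\frac{U_j}{m_j+U_j}\,g_j .$$

If $l\prec j$, the successors of $l$ are the nodes $i\succeq j$ and the nodes strictly between $l$ and $j$. Therefore

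$$f_l-\bar f_j=g_l+\frac1{U_l}\sum_{l\prec l'\prec j}m_{l'}(f_{l'}-\bar f_j).$$

By downward induction on $l$, the difference $f_l-\bar f_j$ is a linear combination of the $g_{l'}$ with $l'\prec j$. Substitution in (3.3) gives

$$(L_wf)_j=\Big(\mu_jU_j+\frac{m_jE_jU_j}{m_j+U_j}\Big)g_j+\sum_{l\prec j}c_{jl}\,g_l$$

with constants $c_{jl}$. This system is triangular, and (3.2) follows. □

On one circle, property ND gives property NE with single events as classes. Then $\mu_j=m_j$ and $m_j+U_j+E_j=M-j+1$. With $U_0=M$, the $j$th factor in (3.2) equals $m_j(M-j+1)U_j/U_{j-1}$. The product telescopes to the right-hand side of (1.1), so Theorem 3.2 contains Hurink's formula.

For any polygons on one circle we have $d_{ij}\le m_im_j$, with equality under ND. Moreover, $\Delta$ is strictly increasing in each $d_{ij}$. Indeed, for $i<j$ the arc $(i,j)$ lies in an intree of positive weight whose other arcs all end at $r$. Thus $\Delta$ is at most the bound (1.1), and it is smaller whenever some $d_{ij}<m_im_j$.

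Property NE also covers routes whose patterns repeat within the period. Let $H_i$ be the subgroup of order $h_i$ of $\mathbb R/A$, and let $P_i=B_i+H_i$, where $B_i$ consists of $m_i/h_i$ base points. We call the periods *harmonic* if $h_j$ divides $h_i$ whenever $j\prec i$.

**Corollary 3.1.** *Suppose that the routes satisfy (i) and the periods are harmonic.*

(a) *If the travel times do not depend on the route, and $p_j$ is a subpath of $p_i$ whenever $j\prec i$, then (3.2) holds with $\mu_i=m_i/h_i$ for almost all base points. This includes the case of one circle.*

(b) *For almost all base points and route-dependent travel times, (3.2) holds with $\mu_i=|S_i|\,m_i/h_i$.*

**Proof.** As classes take the sets $S_i\times(y+H_i)$ in case (a) and the sets $\{k\}\times(y+H_i)$ in case (b), where $y\in B_i$. Condition (ii) holds because $H_j\subseteq H_i$ and because, in case (a), $o_{ik}-o_{jk}$ is constant on $S_j$.

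Consider a closed chain. Let the two contacts of $i_q$ have base points $y_q,y_q'$ and lie on circles $k_q,k_q'$. Adding the equations for the contacts eliminates $t$ and gives

$$\sum_q(y_q-y_q')+\sum_q(o_{i_qk_q}-o_{i_qk_q'})\in H_r .$$

In case (a), $o_{ik}-o_{rk}$ depends only on $i$, so the second sum vanishes. In both cases a violation of (iii) imposes one of finitely many nontrivial linear conditions on the free parameters. These conditions define a null set. □

For regular polygons on one circle with $m_1\mid m_2\mid\dots\mid m_r$, each polygon is a single class, and (3.2) becomes

$$N=\prod_{j<r}(m_{j+1}+\dots+m_r).$$

For example, headways of 60, 20, 10 and 5 minutes in a period of one hour give $N=\Delta=4536$. Here $\tau=8640$, and the bound (1.1) is $90720$.

This regular case can also be obtained by inserting the polygons one at a time, as for supersolvable arrangements [12, 19]. The factorization in (3.2) is analogous to those known for spanning trees of threshold graphs [13].

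### 3.3. Product bounds for one circle

Averaging over all numberings of the polygons turns the determinant into a product.

**Theorem 3.3.** *Arbitrary polygons on one circle satisfy (1.2), and also*

$$N\le\tau\prod_{k=1}^{r-2}\Big(1-\frac kM\Big). \tag{3.4}$$

**Proof.** Put $a_{ij}=d_{ij}/m_i$ and $b_{ij}=a_{ij}-1$. Note that $1\le a_{ij}\le m_j$.

Fix a numbering $\sigma$, with last polygon $\rho(\sigma)$ and determinant $\Delta_\sigma$. Build an intree by choosing the outgoing arcs in the order $\sigma$. When polygon $i$ is treated, it is the root of one component of the current inforest, and its arc must enter another component $Z$. The root of $Z$ comes after $i$, and all other nodes of $Z$ come before $i$. By (3.1),

$$\sum_{j\in Z}w_{ij}=m_i\Big(1+\sum_{j\in Z}b_{ij}\Big).$$

The later steps depend only on the node sets and the roots of the components.

Accordingly, define a *merging sequence* as follows. Start with $r$ singletons, each of which is its own root. In each of $r-1$ steps select a root $i$ and a set $Z$ not containing $i$, and unite the set of $i$ with $Z$, keeping the root of $Z$. Give this step the weight $1+\sum_{j\in Z}b_{ij}$. Let $W$ be the sum, over all sequences, of the products of these weights. Every sequence determines a numbering, so Theorem 3.1 yields

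$$W=\sum_\sigma\frac{m_{\rho(\sigma)}}{m_1\cdots m_r}\,\Delta_\sigma\ \ge\ (r-1)!\,\frac{MN}{m_1\cdots m_r}. \tag{3.5}$$

Expand $W$ by choosing in each step either the term $1$ or a term $b_{ij}$. The chosen arcs form an inforest $F$. We claim that an inforest with $n$ nodes and $q$ arcs occurs exactly

$$c(n,q)=q!\,(n-1-q)!\;e_{n-1-q}(2,\dots,n) \tag{3.6}$$

times in the expansion for $n$ nodes. This is clear for $n=1$.

For $n>1$ there are two possibilities for the first step. It may use one of the $q$ arcs $(i,j)$ of $F$. Or it may merge $i$ into $\{j\}$ with the term $1$. In that case $i$ must be a root of $F$, since it is never selected again. Also $j$ must lie in another tree of $F$, since otherwise the arcs on the path from $j$ to $i$ could not all be used. As $F$ has $n-q$ trees, there are $n(n-q-1)$ such pairs.

After identifying $i$ with $j$, the remaining steps must produce an inforest on $n-1$ nodes with $q-1$ or $q$ arcs, respectively. By induction, $F$ occurs

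$$q\,c(n-1,q-1)+n(n-q-1)\,c(n-1,q)$$

times. This equals (3.6), because $e_p(2,\dots,n)=e_p(2,\dots,n-1)+n\,e_{p-1}(2,\dots,n-1)$.

Let $\beta_2,\dots,\beta_r$ be the eigenvalues of $L_b$ on $\mathbb R^r$ modulo the constant vectors. The matrix-tree theorem and (3.6) give

$$W=\sum_{q=0}^{r-1} c(r,q)\,e_q(\beta)=\sum_\varphi\prod_{k=2}^r(\beta_{\varphi(k)}+k), \tag{3.7}$$

where $\varphi$ runs over the permutations of $\{2,\dots,r\}$.

Modulo constants, the Laplacian with all weights $1$ is $r$ times the identity, and the Laplacian with weights $m_j$ is $M$ times the identity. So the numbers $\lambda_l=\beta_l+r$ are the eigenvalues of $L_a=\operatorname{diag}(m_i)^{-1}L_d$ on this quotient. They are real, because $L_d$ is symmetric. The weights $b_{ij}$ and $m_j-a_{ij}$ are nonnegative, and hence $r\le\lambda_l\le M$. The trace of $L_a$ shows that the mean of the $\lambda_l$ is $\lambda$. By the matrix-tree theorem their product is $M\tau/(m_1\cdots m_r)$.

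Maclaurin's inequality gives $e_q(\beta)\le\binom{r-1}{q}(\lambda-r)^q$. Therefore

$$W\le(r-1)!\prod_{k=0}^{r-2}(\lambda-k),$$

and (3.5) proves (1.2). Finally, each factor on the right of (3.7) has the form $\lambda_l-k$ with $0\le k\le r-2$, and

$$0\le\lambda_l-k\le\lambda_l(1-k/M).$$

Together with (3.5) this proves (3.4). □

Both bounds equal (1.1) if $d_{ij}=m_im_j$ for all pairs, and both are smaller otherwise. The bound (1.2) is attained at both ends of the range of $\lambda$: by nondegenerate polygons for $\lambda=M$, and by congruent regular polygons for $\lambda=r$.

### 3.4. The path constrained problem with arbitrary routes

Some restriction is to be expected in any exact formula which is easy to evaluate. Given a connected graph $G$, take a circle for each edge and a polygon $\{0\}$ for each node. Let every polygon visit its incident edges with travel time zero. Then $N=\alpha(G)$ by Lemma 3.1, and computing this number is #P-hard [11].

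For nondegenerate data, however, there is an explicit formula for all routes. Let $V_k$ be the set of polygons visiting circle $k$. Write $m(I)=\sum_{i\in I}m_i$ and $M_k=m(V_k)$. Consider the maps $\kappa$ which assign to each $i<r$ a circle $\kappa(i)\in S_i$. For such a map let $K$ be its image, let $I_k=\kappa^{-1}(k)$, and put

$$Q_\kappa=\operatorname{diag}(M_k)_{k\in K}-\big(m(V_k\cap I_l)\big)_{k,l\in K}.$$

**Theorem 3.4.** *Every problem as in Section 2 satisfies*

$$N\le\Big(\prod_{i=1}^{r-1}m_i\Big)\sum_\kappa\det Q_\kappa\prod_{k\in K}\ \prod_{q=1}^{|I_k|-1}(M_k-q). \tag{3.8}$$

*Equality holds under property ND, and hence for almost all polygons and route-dependent travel times.*

**Proof.** As in [10], give each arc $(i,j)$ of an intree a triple $[u_i,v_i,\kappa(i)]$. It states that $u_i\in P_i$ meets $v_i\in P_j$ on the circle $\kappa(i)\in S_i\cap S_j$. Call such a tree *reduced* if it has no arc $(i,j)$ with $j<i$, $\kappa(i)=\kappa(j)$ and $v_i=u_j$.

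Recording the witnesses maps labeled intrees injectively to intrees with triples. If the image is not reduced, then $z_i=z_j$ for an arc $(i,j)$ with $j<i$, and this gives an inversion. So there are at least $N$ reduced trees.

Under ND two polygons never have two contacts, so the map is bijective. Furthermore, all witnesses on the closed chain of an inversion are then equal. As in the proof of Theorem 3.2, this chain contains consecutive arcs $(a,b)$ and $(b,\pi(b))$ with $b<a$, so the tree is not reduced. Hence there are exactly $N$ reduced trees. The null set argument of Corollary 3.1(b), with trivial subgroups, does not use (i). It shows that ND holds for almost all data.

It remains to count the reduced trees. Fix $\kappa$ and one of the $\prod_{i<r}m_i$ choices of the $u_i$. For an arc $(i,j)$ with $j\in V_{\kappa(i)}$, the number of choices of $v_i$ is $m_j-1$ if $j<i$ and $\kappa(j)=\kappa(i)$, and is $m_j$ otherwise. No other arcs are allowed. On vectors with $f_r=0$, the corresponding Laplacian is

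$$(Lf)_i=\Big[M_kf_i-\sum_{j\in I_k,\ j<i}(f_i-f_j)\Big]-\sum_{j\in V_k}m_jf_j,\qquad i\in I_k. \tag{3.9}$$

The space $Y$ of vectors which are constant on each $I_k$ is invariant, and $L$ acts on it by $Q_\kappa$. The last sum in (3.9) always defines a vector of $Y$, so only the bracket remains modulo $Y$. On $\mathbb R^{I_k}$ the bracket is triangular, with diagonal

$$M_k,\ M_k-1,\ \dots,\ M_k-|I_k|+1.$$

The constant vector is an eigenvector of the bracket for $M_k$, and this eigenvalue disappears in the quotient. Thus $\det L$ is the term of $\kappa$ in (3.8). □

For one circle there is a single map $\kappa$, with $Q_\kappa=(m_r)$, and we recover (1.1) once more.

For fixed $s$ the sum (3.8) can be evaluated in polynomial time. Expand each column $l$ of $Q_\kappa$ as a sum of its diagonal part and one term for each member of $I_l$. Each resulting summand depends only on the sizes $|I_k|$ and on at most $s$ distinguished polygons with their circles. The number of maps with these data is a coefficient of a product of linear forms in $s$ variables.

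## 4. Lower bounds

### 4.1. The accuracy of the determinant

Known estimates for graphs show that the ratio $\Delta/N$ is bounded in terms of $r$ alone. The example in the introduction shows that (1.1) does not have this property.

**Theorem 4.1.** *Every problem as in Section 2 satisfies $N\ge(2e)^{-r}\tau\ge(2e)^{-r}\Delta$.*

**Proof.** Let $G$ be a connected simple graph with degrees $n_1,\dots,n_r$. It has at most $\prod_in_i$ spanning trees.

Adding a node with $n$ edges to a graph multiplies the number of acyclic orientations by at least $n+1$. Taking the geometric mean over all orders of insertion gives the bound of Goddard et al. [7]: the graph $G$ has at least

$$\prod_i\big((n_i+1)!\big)^{1/(n_i+1)}\ge e^{-r}\prod_i(n_i+1)$$

acyclic orientations.

Their number is the value of the Tutte polynomial at $(2,0)$ [18]. This polynomial has nonnegative coefficients and degree $r-1$ in the first variable, so the value is at most $2^{r-1}\alpha(G)$. Hence $G$ has at most $(2e)^r\alpha(G)$ spanning trees. Summing over the connected graphs $G(t)$ and applying Lemma 3.1 completes the proof. □

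### 4.2. A sharp counterpart of Hurink's bound

The next bound counts the intrees of a suitable orientation. The same principle underlies Mazin's result [14] on parking function labels of affine arrangements.

**Theorem 4.2.** *Consider one circle, and suppose that some element of $P_1+\dots+P_r$ has only one representation $v_1+\dots+v_r$ with $v_i\in P_i$. Then*

$$N\ge(M-r+1)\prod_{k=1}^{r-2}(M-k).$$

*Equality holds for $P_i=\{0,\varepsilon,\dots,(m_i-1)\varepsilon\}$ with $0<M\varepsilon<A$.*

**Proof.** After rotating the polygons we may assume that all $v_i$ are $0$. For a schedule $t$, draw an arc $(i,j)$ if $t_i-t_j\in P_j\setminus\{0\}$, or if $t_i=t_j$ and $i<j$. Every arc belongs to an edge of $G(t)$. The differences along a directed cycle would add up to $0$. By uniqueness they would all vanish, and the indices would increase around the cycle. So the digraph is acyclic.

If it has spanning intrees, they all have its unique sink as root. After renumbering the nodes in topological order, none of them has an inversion. By Lemma 3.1 their number is at most $\alpha(G(t))$.

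Summing over $t$, we find that $N$ is at least the total weight of the intrees with arbitrary root, where the arc $(i,j)$ has weight $m_j-1$ for $j<i$ and weight $m_j$ for $j>i$. Modulo constants, the corresponding Laplacian is the map

$$f_i\mapsto Mf_i-\sum_{j<i}(f_i-f_j),$$

with eigenvalues $M-1,\dots,M-r+1$. Their product is the asserted bound.

For the stated polygons and a connected graph $G(t)$, the sets $X_i(t)$ are intervals of a common grid, and their union does not wrap around the circle. Every edge of $G(t)$ therefore receives an arc. The out-neighbors of a node are pairwise adjacent, since they all contain its first point. Coloring the nodes in reverse topological order shows that the chromatic polynomial is $\prod_i(x-n_i^+)$, where the $n_i^+$ are the outdegrees. Its linear coefficient has absolute value $\alpha(G(t))>0$. So there is exactly one sink, and $\alpha(G(t))$ is the product of the other outdegrees. This is the number of spanning intrees, and equality follows. □

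The hypothesis holds, for instance, if the polygons lie in arcs of total length less than $A$. Under it, $N/\prod_{k=1}^{r-2}(M-k)$ lies between $M-r+1$ and $m_1\cdots m_r$, and both values occur for all $m_1,\dots,m_r$.

## 5. Conclusion

We have bounded the number of local regions by one determinant, without assuming nondegeneracy and for any connected system of routes. The bound strengthens Hurink's bound for one circle and is exact for nested problems. For the nondegenerate path constrained problem we have given an exact formula.

If two routes share a track with the same travel time, property ND fails. When such a problem is not nested, our determinant formulas give only estimates. It would be useful to know for which further networks the exact number can be computed in polynomial time.

The constant in Theorem 4.1 has not been optimized. Congruent regular polygons have $N/\tau=(r-1)!/r^{r-2}$, and we do not know whether a smaller ratio is possible.
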